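\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hp}{\hat p}
\newcommand{\hJ}{\hat J}

\title{The Optimal Interval for Classifier-Free Guidance:\\ a R\'enyi Divergence Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier-free guidance performs better when it is restricted to an interval of noise levels. The interval is found by search, and it has been asked whether it can be derived and how it depends on the imperfections of the denoiser. We answer this question for a conditional model that leaks a small mass $\eta$ to the other classes. The class and its complement may be arbitrary distributions with disjoint compact supports, in any dimension. For the reverse-time SDE, we find the exact exponent of the smallest leak that any bounded guidance schedule can reach under a budget on the score error. It is attained by a constant weight on a single interval, with explicit endpoints of order $1/\log(1/\eta)$ in noise variance. For less stochastic samplers, including the probability flow ODE, the same intervals become optimal as the weight grows, for all but countably many budgets. Within the same budget, a constant weight at all noise levels gains nothing. The optimal interval lies below the noise levels at which the class speciates. We also present a one-dimensional example in which the whole trade-off is explicit and, for the ODE, the budget can be placed directly on the generated distribution.
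\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Classifier-free guidance \cite{ho} samples from a conditional diffusion model after extrapolating its score away from the unconditional score. This suppresses samples that do not match the condition, but it also distorts the distribution of those that do. Kynk\"a\"anniemi et al.\ \cite{interval} found that the two effects occur at different noise levels: guidance does harm at high noise, helps at intermediate noise, and is hardly needed at low noise. They leave open whether the useful interval can be derived, what role the imperfections of the trained denoiser play, and whether the interval is related to the speciation of the class \cite{biroli}. The aim of this work is to answer these questions for general data, under a specific model of imperfection.

The setting is the following. Let $\mu$ be the distribution of the requested class and $\nu$ that of the rest of the data. We assume only that their supports $A,B\subset\R^n$ are compact and disjoint. The unconditional model and the learned conditional model provide the scores of
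\begin{equation}\label{model}
 p=\theta\mu+(1-\theta)\nu \qquad\text{and}\qquad \hp=(1-\eta)\mu+\eta\nu,
\end{equation}
where $\theta\in(0,1)$ and $0<\eta<1-\theta$. This is the additive error model of \cite{feedback}. It describes a perfectly trained network when a fraction $\eta/(1-\theta)$ of the labels has been replaced by independent ones. One may also read $\nu$ as a distribution of outliers and $p$ as a weaker model that produces more of them, as in \cite{autoguidance}.

For a measure $\lambda$, let $\lambda_t$ be the density of $\lambda*\mathcal N(0,tI)$. A \emph{schedule with cap $M$} is a piecewise-continuous function $w:(0,T]\to[0,M]$ that vanishes in some neighborhood of $0$, however small. The guided score is
\begin{equation}\label{guided}
 s^w_t=(1+w(t))\nabla\log\hp_t-w(t)\nabla\log p_t,
\end{equation}
and the sampler with stochasticity $\gamma\in[0,1]$ is
\begin{equation}\label{sampler}
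 dZ=\frac{1+\gamma}{2}\,s^w_t(Z)\,dr+\sqrt\gamma\,dW_r,\qquad r=T-t,\qquad Z_T\sim\hp_T .
\end{equation}
We index $Z$ by the noise level $t$, which decreases during sampling, and write $q_t$ for the law of $Z_t$. The choice $\gamma=1$ gives the reverse-time SDE, and $\gamma=0$ the probability flow ODE.

A schedule is judged by two quantities,
\begin{equation}\label{objectives}
 \Lambda(w)=\Prob(Z_0\in B),\qquad
 \cE(w)=\int_0^T\!\!\int|s^w_t-\nabla\log\mu_t|^2\mu_t\,dy\,dt .
\end{equation}
The \emph{leak} $\Lambda$ is the probability of generating a sample outside the class, and equals $\eta$ without guidance. The \emph{score error} $\cE$ is the score-matching error of the guided model on the true class. It is the usual measure of fidelity: for $\gamma>0$, it enters the standard bound on $\mathrm{KL}(\mu\,|\,q_0)$ with the factor $(1+\gamma)^2/(8\gamma)$ \cite{srv}. We minimize $\Lambda$ over all schedules under a budget $\cE\le\eta^{b-o(1)}$, as $\eta\to0$.

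In Section \ref{sec:evolution}, we follow the likelihood ratio $p_t/\hp_t$ along the guided sampler. For $\gamma=1$, one of its moments has a time derivative proportional to $M-w(t)$. This gives an exact formula, in terms of a R\'enyi divergence, for the smallest leak attainable once the starting level of guidance is fixed (Theorem \ref{thm:exact}). For other values of $\gamma$, we obtain a comparison principle.

In Section \ref{sec:optimal}, we solve the scheduling problem. With $L=\log(1/\eta)$ and $\Delta=\operatorname{dist}(A,B)$, the solution is
\begin{equation}\label{interval}
 w^*=M\,\mathbf 1_{(t_-,t_+]},\qquad t_+=\frac{\Delta^2}{8bL},\qquad t_-=\frac{\Delta^2}{8(1+3M)L}.
\end{equation}
For $\gamma=1$, Theorem \ref{thm:sde} shows that $\Lambda(w^*)=\eta^{1+\kappa_M+o(1)}$, for an explicit geometric constant $\kappa_M$, and that no schedule within the budget has a better exponent. Theorem \ref{thm:all} is the corresponding result for every $\gamma\in[0,1]$, with the cap sent to infinity.

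Finally, Section \ref{sec:example} treats two ordered classes on the line. There the exponents have a closed form, and for the ODE the result also holds with $\cE$ replaced by $\TV(q_0,\mu)$.

Optimality is always meant at the level of exponents, for fixed data and continuous-time sampling. We do not determine the best exponent for a finite cap when $\gamma<1$, and the lower endpoint in \eqref{interval} is sufficient but need not be the largest possible.

\subsection{Related work}

Guidance with exact scores has been analyzed for mixture models in \cite{wu,chidambaram,pavasovic}, and its behavior in successive stages of sampling is described in \cite{jin,cai}. These works study what a given schedule does. For general data, \cite{lijiao} shows that guidance reduces the expected reciprocal of the classifier probability, and \cite{azangulov} relates the guidance strength to the classifier confidence. The It\^o computation in Proposition \ref{prop:moment} is of the same kind as theirs, applied to a higher moment.

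Schedules are optimized numerically in \cite{azangulov}, through stochastic control, and in \cite{chenxubu}, through an information-theoretic objective. In \cite{zhang}, a low-noise cutoff is derived from the stability of the discretization, and the high-noise cutoff is left unexplained. The error model \eqref{model} is used in \cite{feedback} to design a state-dependent weight, which requires estimating the class posterior along the trajectory. We consider weights that depend only on the noise level, as in \cite{interval}.

Bang-bang structure has been obtained for the choice of the noise. In \cite{srv}, a divergence is differentiated along samplers of the form \eqref{sampler}, and a bang-bang rule for $\gamma(t)$ is read from the fact that the derivative is affine in the control. We use this technique in Section \ref{sec:sde}, with $w$ as the control. A criterion based on Pontryagin's principle for noise control in conditional models appears in \cite{noisecontrol}. The equation for the geometric average used in Proposition \ref{prop:comparison} is the one underlying the Feynman--Kac correctors of \cite{skreta}.

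In comparison, we prove matching upper and lower bounds over all schedules, without a parametric assumption on the data. To our knowledge, this is the first proof that a limited interval is optimal for a general class of distributions.

\section{Background}\label{sec:background}

This section collects the facts about Gaussian convolutions that are used later. Throughout, $\mu,\nu,\theta,T,\gamma,M$ are fixed, and constants $c,C>0$ may depend on them but not on $\eta$ or $w$. We write $R$ for the diameter of $A\cup B$ and, for a compact set $K$,
\[
 d_K(y)=\operatorname{dist}(y,K),\qquad D_K(y)=\tfrac12d_K(y)^2 .
\]

\subsection{Scores and reverse-time sampling}

Let $\lambda$ be a compactly supported probability measure. Denote by $m^\lambda_t(y)$ and $\Sigma^\lambda_t(y)$ the mean and covariance of $X\sim\lambda$ given $X+\sqrt t\,\xi=y$, where $\xi\sim\mathcal N(0,I)$. Then
\begin{equation}\label{tweedie}
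 \nabla\log\lambda_t=\frac{m^\lambda_t-y}{t},\qquad
 \nabla^2\log\lambda_t=\frac{\Sigma^\lambda_t}{t^2}-\frac It .
\end{equation}
All spatial derivatives of the score are bounded, locally uniformly in $t>0$, so \eqref{sampler} is well posed on $(0,T]$.

Without guidance, $Z_t\sim\hp_t$ for every $t$ and every $\gamma$ \cite{karras,srv}. Since $\int|\nabla\log\hp_t|\hp_t\le\sqrt{n/t}$, the limit $Z_0$ exists almost surely, and it has law $\hp$. We denote the law of this unguided process by $\hat\Prob$. For a general schedule, $Z_t$ has a density at the level where guidance ends. From that level on, its law is absolutely continuous with respect to $\hat\Prob$, so $Z_0$ exists and belongs to $A\cup B$.

Define
\[
 h_t=\frac{p_t}{\hp_t},\qquad J_t=\frac{(1-\theta)\nu_t}{p_t},\qquad
 \hJ_t=\frac{\eta\nu_t}{\hp_t},\qquad v_t=\frac{m^\mu_t-m^\nu_t}{t}.
\]
Thus $J_t$ and $\hJ_t$ are the posterior probabilities of $B$ under the two models. We have $\hJ_t\le J_t$ and $|v_t|\le R/t$. Also,
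\begin{equation}\label{h}
 h_t=h_A(1-\hJ_t)+h_B\hJ_t,\qquad\text{where}\quad
 h_A=\frac{\theta}{1-\eta}<1<h_B=\frac{1-\theta}{\eta}.
\end{equation}
Since $\nabla\log p_t=\nabla\log\mu_t-J_tv_t$, and likewise for $\hp_t$,
\begin{align}
 -\nabla\log h_t&=(J_t-\hJ_t)v_t,\label{gradh}\\
 s^w_t-\nabla\log\mu_t&=\big(wJ_t-(1+w)\hJ_t\big)v_t,\label{errmu}\\
 s^w_t-\nabla\log\nu_t&=\big((1+w)(1-\hJ_t)-w(1-J_t)\big)v_t.\label{errnu}
\end{align}

\subsection{Small-noise estimates}

The following three lemmas are proved in Appendix \ref{app:2}. The first is Laplace's principle for
\[
 V^\lambda_t(y)=-t\log\int e^{-|y-x|^2/2t}\lambda(dx),\qquad\text{so that}\qquad
 \lambda_t=(2\pi t)^{-n/2}e^{-V^\lambda_t/t}.
\]

\begin{lemma}\label{lem:laplace}
If $\lambda$ has compact support $K$, then $V^\lambda_t\ge D_K$, and $V^\lambda_t\to D_K$ uniformly on bounded sets as $t\to0$. Moreover, $\partial_tV^\lambda_t\ge0$ and $V^\lambda_t(y)\ge\frac12\E_y|y-X|^2$, where $\E_y$ is the posterior expectation.
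\end{lemma}

The second concerns the overlap of the classes and the price of guidance at level $t$,
\[
 \Omega(t)=\int J_t\,\mu_t\,dy,\qquad i(t)=\int J_t^2|v_t|^2\mu_t\,dy .
\]
Neither depends on $\eta$. The Bayes error for telling $A$ from $B$ under $p$ at level $t$ lies between $\theta\Omega(t)$ and $2\theta\Omega(t)$.

\begin{lemma}\label{lem:overlap}
The function $i$ is bounded away from zero on compact subsets of $(0,T]$, and
\[
 \lim_{t\to0}t\log\Omega(t)=\lim_{t\to0}t\log i(t)=-\Delta^2/8 .
\]
Furthermore, $\cE(0)\le\eta^{1-o(1)}$ as $\eta\to0$.
\end{lemma}

The third says that the unguided sampler rarely creates new leaks at low noise.

\begin{lemma}\label{lem:late}
As $t\to0$, uniformly in $\eta$,
\[
 \hat\Prob\big(\hJ_t(Z_t)<\tfrac12,\ Z_0\in B\big)\le\exp\Big(-\frac{\Delta^2/8-o(1)}{t}\Big).
\]
\end{lemma}

\section{Divergence evolution and bounds}\label{sec:evolution}

Guidance adds a drift along $-\nabla\log h_t$, and by \eqref{h} a large value of $h_t$ marks a trajectory that is about to leak. We therefore follow $h_t(Z_t)$. The results in this section are not asymptotic.

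\subsection{The reverse-time SDE}\label{sec:sde}

\begin{proposition}\label{prop:moment}
Let $\gamma=1$, $\alpha=1+2M$, and let $w$ be a schedule with cap $M$. Then, for almost every $r=T-t$,
\begin{equation}\label{derivative}
 \frac{d}{dr}\int h_t^\alpha q_t\,dy=\alpha\,(M-w(t))\int h_t^\alpha|\nabla\log h_t|^2q_t\,dy .
\end{equation}
Consequently, for every $t\in(0,T]$,
\begin{equation}\label{momentleak}
 \int h_t^\alpha q_t\,dy\le\lim_{s\to0}\int h_s^\alpha q_s\,dy=h_A^\alpha+(h_B^\alpha-h_A^\alpha)\Lambda(w).
\end{equation}
\end{proposition}

\begin{proof}
Both $p_t$ and $\hp_t$ solve the heat equation, so $\partial_th=\frac12\operatorname{tr}\nabla^2h+\nabla\log\hp\cdot\nabla h$. The drift of \eqref{sampler} is $\nabla\log\hp-w\nabla\log h$. It\^o's formula gives $dh=-wh|\nabla\log h|^2dr+\nabla h\cdot dW$, and hence
\[
 dh^\alpha=\alpha\Big(\frac{\alpha-1}{2}-w\Big)h^\alpha|\nabla\log h|^2dr+\alpha h^\alpha\nabla\log h\cdot dW .
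\]
The coefficients are bounded while $t$ stays away from $0$, by \eqref{h} and \eqref{gradh}. This proves \eqref{derivative}, whose right-hand side is nonnegative. By Lemma \ref{lem:laplace}, $h_s(Z_s)$ tends to $h_A$ if $Z_0\in A$ and to $h_B$ if $Z_0\in B$. Bounded convergence gives \eqref{momentleak}.
\end{proof}

Minimizing a derivative at each instant does not usually solve a control problem, because the control also changes later densities. Here the minimum of \eqref{derivative} over $w\in[0,M]$ is zero for every $q_t$, so the instantaneous optimum is also the global one.

\subsection{Arbitrary stochasticity}

For $\gamma\neq1$, second derivatives of $h$ enter the computation above. We replace it with a comparison to the unnormalized density
\[
 g_t=\hp_t\,h_t^{-M}=p_t\,h_t^{-1-M}.
\]

\begin{proposition}\label{prop:comparison}
Let $\gamma\in[0,1]$ and $w=M\mathbf 1_{(t_-,t_+]}$, with any $0<t_-<t_+\le T$. The transition kernel of \eqref{sampler} from $t_+$ to $t_-$ maps the measure $g_{t_+}$ to a measure bounded by $g_{t_-}$.
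\end{proposition}

\begin{proof}
On $(t_-,t_+]$ we have $s^w=\nabla\log g$. The heat equations for $p$ and $\hp$ give
\[
 \partial_tg=\tfrac12\operatorname{tr}\nabla^2g-\tfrac12M(1+M)|\nabla\log h|^2g .
\]
Let $\varphi\ge0$ be smooth with compact support, and let $u_t(y)=\E[\varphi(Z_{t_-})\,|\,Z_t=y]$. This function has bounded spatial derivatives and solves
$\partial_tu=\frac{1+\gamma}2\nabla\log g\cdot\nabla u+\frac\gamma2\operatorname{tr}\nabla^2u$. Since $g$ has Gaussian decay, we may integrate by parts:
\[
 \frac d{dt}\int ug=\Big(\frac{1+\gamma}2-\frac\gamma2-\frac12\Big)\int\nabla u\cdot\nabla g-\frac{M(1+M)}2\int|\nabla\log h|^2ug\le0 .
\]
Thus $\int u_{t_+}g_{t_+}\le\int\varphi\,g_{t_-}$, which is the claim.
\end{proof}

\begin{corollary}\label{cor:comparison}
In the setting of Proposition \ref{prop:comparison}, for every $H>0$,
\begin{align}
 q_{t_-}&\le(h_B/h_A)^M\,\hp_{t_-},\label{density}\\
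 \TV(q_0,\mu)&\le(1+M)\big(\Omega(t_+)+\eta\big)+\eta,\label{tv}\\
 q_{t_-}\big(\hJ_{t_-}\ge\tfrac12\big)&\le\hp_{t_+}(h_{t_+}>H)+H^M(2/h_B)^{1+M}.\label{tail}
\end{align}
\end{corollary}

\begin{proof}
We have $q_{t_+}=\hp_{t_+}$ and $h_A^Mg_t\le\hp_t\le h_B^Mg_t$, which gives \eqref{density}.

The image of $h_A^Mg_{t_+}$ is bounded by both $q_{t_-}$ and $\hp_{t_-}$. Since $h_A/h\ge1-J$, its mass is at least
\[
 \int(1-J_{t_+})^M\hp_{t_+}\ge1-(1+M)\big(\Omega(t_+)+\eta\big).
\]
This bounds $\TV(q_{t_-},\hp_{t_-})$, which cannot increase during the remaining unguided steps. Adding $\TV(\hp,\mu)=\eta$ gives \eqref{tv}.

The restriction of $\hp_{t_+}$ to $\{h\le H\}$ is at most $H^Mg_{t_+}$, so its image is at most $H^Mp_{t_-}h_{t_-}^{-1-M}$. On $\{\hJ\ge\frac12\}$ we have $h\ge h_B/2$, and \eqref{tail} follows.
\end{proof}

We can now solve the control problem exactly when the starting level is prescribed.

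\begin{theorem}\label{thm:exact}
Let $\gamma=1$, $\alpha=1+2M$ and $t_+\in(0,T]$. Among the schedules with cap $M$ that vanish on $(t_+,T]$,
\begin{equation}\label{exact}
 \inf_w\Lambda(w)=\frac{\int p_{t_+}^\alpha\hp_{t_+}^{1-\alpha}\,dy-h_A^\alpha}{h_B^\alpha-h_A^\alpha},
\end{equation}
and the infimum is the limit of $\Lambda(M\mathbf 1_{(t_-,t_+]})$ as $t_-\to0$.
\end{theorem}

\begin{proof}
The lower bound is \eqref{momentleak} at $t=t_+$. For the interval schedule, $\int h_t^\alpha q_t$ is constant on $[t_-,t_+]$ by \eqref{derivative}. By \eqref{density}, its change below $t_-$ is at most
\[
 (h_B/h_A)^M\,\hat\E\,\big|h_{t_-}^\alpha(Z_{t_-})-\lim_{s\to0}h_s^\alpha(Z_s)\big|,
\]
which tends to zero with $t_-$ by bounded convergence.
\end{proof}

\begin{remark}
The logarithm of the integral in \eqref{exact} is $2M$ times the R\'enyi divergence of order $1+2M$ between the two models at level $t_+$. This divergence decreases as noise is added, so starting earlier always improves the leak. The upper endpoint of the interval must therefore come from the fidelity budget.
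\end{remark}

\section{Optimal schedules}\label{sec:optimal}

We now let $\eta\to0$, with $L=\log(1/\eta)$. Schedules may depend on $\eta$ in any way, subject to the fixed cap $M>0$.

\begin{definition}
Let $b\in(0,1)$. A schedule is $b$-faithful if $\cE(w)\le\eta^{b-o(1)}$. We set $\tau_b=\Delta^2/(8b)$, so that $t_+=\tau_b/L$ in \eqref{interval}.
\end{definition}

The optimal exponents are given by
\begin{equation}\label{kappa}
 \kappa_M(\tau)=\frac1\tau\min_{y\in\R^n}\Big\{D_B(y)+2M\big(\tau+D_B(y)-D_A(y)\big)_+\Big\}.
\end{equation}
This is continuous in $\tau>0$, and taking $y\in B$ shows that $\kappa_M(\tau)<2M$. The next lemma identifies it with the exponent in \eqref{exact}.

\begin{lemma}\label{lem:renyi}
Let $t=\tau/L$ and $\alpha=1+2M$. Uniformly on bounded sets, $\log\hp_t/\log\eta$ and $\log h_t/\log\eta$ converge to continuous functions, and
\[
 \eta^\alpha\hp_th_t^\alpha=\eta^{\Phi+o(1)},\qquad\text{where}\quad\min\Phi=1+\kappa_M(\tau).
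\]
Moreover, $\eta^\alpha\int\hp_th_t^\alpha\,dy=\eta^{1+\kappa_M(\tau)+o(1)}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:laplace}, the exponents of $p_t$ and $\hp_t$ are $\min(D_A,D_B)/\tau$ and $\min(D_A,\tau+D_B)/\tau$. Hence
\[
 \Phi=\alpha+\frac{\alpha\min(D_A,D_B)-2M\min(D_A,\tau+D_B)}{\tau}.
\]
Let $\Psi$ be the expression in braces in \eqref{kappa}. Where $D_A\ge D_B$, we have $\Phi=1+\Psi/\tau$. Where $D_A<D_B$, both $\Phi$ and $1+\Psi/\tau$ are at least $\alpha>1+\kappa_M(\tau)$. This gives the minimum of $\Phi$. For the integral, note that $\eta h_t\le1$, and that the mass of $\hp_t$ outside a large enough ball is smaller than any prescribed power of $\eta$.
\end{proof}

\subsection{Guidance at high noise}

We say that $w$ is \emph{negligible above} $\tau/L$ if, for some $\delta>0$ and all small $\eta$,
\begin{equation}\label{negligible}
 \int_{\tau/L}^Tw(t)^2dt\le\eta^\delta .
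\end{equation}

\begin{proposition}\label{prop:budget}
The schedule $w^*$ in \eqref{interval} is $b$-faithful. Conversely, every $b$-faithful schedule is negligible above $\tau/L$, for every $\tau>\tau_b$.
\end{proposition}

\begin{proof}
By \eqref{errmu} and the triangle inequality,
\begin{equation}\label{cost}
 \bigg|\,\cE(w)^{1/2}-\Big(\int_0^Tw^2\,i\,dt\Big)^{1/2}\bigg|\le(1+M)\,\cE(0)^{1/2}.
\end{equation}
Since $\cE(0)\le\eta^{1-o(1)}$, a schedule is $b$-faithful exactly when $\int w^2i\,dt\le\eta^{b-o(1)}$. By Lemma \ref{lem:overlap}, we have $i\le\eta^{b-o(1)}$ on $(0,\tau_b/L]$ and $i\ge\eta^{b\tau_b/\tau+o(1)}$ on $[\tau/L,T]$. Both claims follow.
\end{proof}

Negligible guidance cannot empty any region, even one of polynomially small probability.

\begin{lemma}\label{lem:mass}
If $w$ is negligible above $t'=\tau/L$, then $q_{t'}(U)\ge\eta^{o(1)}\hp_{t'}(U)$ for every fixed open ball $U$.
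\end{lemma}

The proof is in Appendix \ref{app:4}. This lemma leads to the lower bounds on the leak.

\begin{proposition}\label{prop:lower}
Let $w$ have cap $M$ and be negligible above $\tau/L$.
\begin{enumerate}[(i)]
\item If $\gamma=1$, then $\Lambda(w)\ge\eta^{1+\kappa_M(\tau)+o(1)}$.
\item If $\gamma\in[0,1]$ and $y_1$ satisfies $D_A(y_1)-D_B(y_1)>\tau$, then $\Lambda(w)\ge\eta^{1+D_B(y_1)/\tau+o(1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $t'=\tau/L$, $\alpha=1+2M$ and $0<\varepsilon<2M-\kappa_M(\tau)$. If $U$ is a small enough ball around a minimizer of $\Phi$, then \eqref{momentleak} and Lemmas \ref{lem:renyi} and \ref{lem:mass} give
\[
 \eta^\alpha+\Lambda(w)\ge\eta^\alpha\int h_{t'}^\alpha q_{t'}\ge\eta^\alpha q_{t'}(U)\inf_Uh_{t'}^\alpha\ge\eta^{1+\kappa_M(\tau)+\varepsilon+o(1)} .
\]
The term $\eta^\alpha$ on the left is of smaller order than the right-hand side, and $\varepsilon$ is arbitrary.

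Part (ii) is proved in Appendix \ref{app:4}. Near $y_1$, both models already attribute the sample to $B$, so their scores agree and guidance has no effect. We show there that this remains true until the end of sampling.
\end{proof}

\subsection{Optimality of the interval}

\begin{theorem}\label{thm:sde}
Let $\gamma=1$, $b\in(0,1)$ and $M>0$. Every $b$-faithful schedule with cap $M$ satisfies
\[
 \Lambda(w)\ge\eta^{1+\kappa_M(\tau_b)+o(1)} .
\]
The interval schedule $w^*$ in \eqref{interval} is $b$-faithful and satisfies
\[
 \Lambda(w^*)=\eta^{1+\kappa_M(\tau_b)+o(1)},\qquad\TV(q_0,\mu)\le\eta^{b-o(1)} .
\]
\end{theorem}

\begin{proof}
The lower bound follows from Propositions \ref{prop:budget} and \ref{prop:lower}(i), on letting $\tau\downarrow\tau_b$. Proposition \ref{prop:budget} also shows that $w^*$ is $b$-faithful, and the total variation bound follows from \eqref{tv} and Lemma \ref{lem:overlap}.

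Below $t_-$ the sampler is unguided. By \eqref{density}, Lemma \ref{lem:late} and the choice of $t_-$, for any $\gamma\in[0,1]$,
\begin{equation}\label{split}
 \Lambda(w^*)\le q_{t_-}\big(\hJ_{t_-}\ge\tfrac12\big)+C\eta^{-M}\eta^{1+3M-o(1)} .
\end{equation}
The last term is $\eta^{1+2M-o(1)}$, which is small enough because $\kappa_M<2M$. For $\gamma=1$, the moment in \eqref{derivative} is constant on $[t_-,t_+]$. Markov's inequality and Lemma \ref{lem:renyi} then give
\[
 q_{t_-}\big(\hJ_{t_-}\ge\tfrac12\big)\le(2/h_B)^\alpha\int h_{t_+}^\alpha\hp_{t_+}=\eta^{1+\kappa_M(\tau_b)+o(1)}.\qedhere
\]
\end{proof}

For the other samplers, define
\[
 \kappa_\infty(\tau)=\frac1\tau\inf\{D_B:\ D_A-D_B\ge\tau\},\qquad
 \kappa^+_\infty(\tau)=\frac1\tau\inf\{D_B:\ D_A-D_B>\tau\},
\]
with $\inf\emptyset=\infty$. The function $\tau\kappa_\infty(\tau)$ is nondecreasing and $\tau\kappa^+_\infty(\tau)$ is its right limit. Hence $\kappa_\infty=\kappa_\infty^+$ outside a countable set.

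\begin{theorem}\label{thm:all}
Let $\gamma\in[0,1]$ and $b\in(0,1)$.
\begin{enumerate}[(i)]
\item The interval schedule $w^*$ is $b$-faithful and satisfies $\TV(q_0,\mu)\le\eta^{b-o(1)}$ and
\[
 \Lambda(w^*)\le\eta^{1+\tilde\kappa_M-o(1)},\qquad
 \tilde\kappa_M=\sup_{N>0}\frac{M\,\kappa_N(\tau_b)}{M+1+2N}.
\]
Moreover, $\tilde\kappa_M\uparrow\kappa_\infty(\tau_b)$ as $M\to\infty$.
\item Every $b$-faithful schedule, with any fixed cap, satisfies $\Lambda(w)\ge\eta^{1+\kappa^+_\infty(\tau_b)+o(1)}$ whenever this exponent is finite.
\end{enumerate}
Thus, for all but countably many $b$, the supremum of the leak exponents over all bounded $b$-faithful schedules is $1+\kappa_\infty(\tau_b)$, and it equals the supremum over the intervals \eqref{interval}.
\end{theorem}

\begin{proof}
Part (ii) follows from Propositions \ref{prop:budget} and \ref{prop:lower}(ii): fix $y_1$ with $D_A(y_1)-D_B(y_1)>\tau_b$, and let $\tau\downarrow\tau_b$.

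In (i), the two fidelity bounds are obtained as in Theorem \ref{thm:sde}. Fix $N>0$, and put $\alpha=1+2N$, $\delta=\kappa_N(\tau_b)/(M+\alpha)<1$ and $H=\eta^{\delta-1}$. By \eqref{tail}, Markov's inequality, and Lemma \ref{lem:renyi} with $N$ in place of $M$,
\[
 q_{t_-}\big(\hJ_{t_-}\ge\tfrac12\big)\le\eta^{1+\kappa_N(\tau_b)-\delta\alpha+o(1)}+C\eta^{1+\delta M}=\eta^{1+\delta M+o(1)} .
\]
Together with \eqref{split}, this proves the bound on the leak.

Finally, $\tilde\kappa_M$ increases to $\sup_N\kappa_N(\tau_b)$, which is at most $\kappa_\infty(\tau_b)$. If this supremum is finite, the minimizers in \eqref{kappa} stay bounded as $N\to\infty$, and every limit point satisfies $D_A-D_B\ge\tau_b$. This gives the reverse inequality.
\end{proof}

Whether guidance can improve the exponent at all does not depend on the sampler. Let
\[
 \rho=\max_{x\in B}d_A(x),\qquad b^*=\frac{\Delta^2}{4\rho^2}\le\frac14 .
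\]
We say that a schedule \emph{gains nothing} if $\Lambda(w)\ge\eta^{1+o(1)}$.

\begin{corollary}\label{cor:threshold}
For every $\gamma\in[0,1]$ and every cap $M>0$, the following hold.
\begin{enumerate}[(i)]
\item If $b<b^*$, then $\Lambda(w^*)\le\eta^{1+c}$ for some $c>0$ and all small $\eta$. If $b>b^*$, every $b$-faithful schedule gains nothing.
\item A schedule that vanishes above $\tau/L$, with $\tau<\rho^2/2$, gains nothing.
\item A schedule $c_\eta\mathbf 1_{(t_\eta,T]}$, with $t_\eta\le T/2$, gains nothing if it is $b$-faithful for some $b\in(0,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{kappa}, $\kappa_N(\tau_b)>0$ exactly when $\tau_b>\rho^2/2$, that is, when $b<b^*$. The first claim then follows from Theorem \ref{thm:all}(i). In all the other cases, the schedule is negligible above $\tau/L$ for some $\tau<\rho^2/2$. For (i) this is Proposition \ref{prop:budget}, and for (iii) it holds because \eqref{cost} gives $c_\eta^2\le\eta^{b-o(1)}$. We then apply Proposition \ref{prop:lower}(ii) to a point $y_1\in B$ with $d_A(y_1)=\rho$.
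\end{proof}

\begin{remark}[Relation to speciation]
The class speciates \cite{biroli,lichen} at the noise levels where its Bayes error falls from its prior value to a small constant. These levels do not depend on $\eta$. At $t_+$ the Bayes error is already $\eta^{b+o(1)}$, so for small $\eta$ the optimal interval lies entirely below them. The reason is that the conditional model needs a likelihood ratio of order $1/\eta$ before it attributes a sample to $B$. There is thus a period in which the correct samples are out of reach of guidance, while the leaking ones can still be recovered.
\end{remark}

\begin{remark}[Non-uniform leaks]
Theorems \ref{thm:sde} and \ref{thm:all}(i) also hold for $\hp=(1-\eta)\mu+\eta\nu'$, where $C^{-1}\nu\le\nu'\le C\nu$. The proofs are the same, with $\hJ$ and the vector that multiplies it in \eqref{gradh} and \eqref{errmu} defined from $\nu'$. For small $\eta$, one still has $\hJ\le J$ and $|\nabla\log h|\le R/t$. The consequences of \eqref{h} that we used become $h_A\le h\le Ch_B$, and $h\ge h_B/(2C)$ on $\{\hJ\ge\frac12\}$, which changes no exponent.
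\end{remark}

\section{An analytical example}\label{sec:example}

Let $n=1$, with $B$ to the left of $A$. After a translation, $\min A=0$, $\max B=-\Delta$ and $\min B=-\rho$. The distributions are otherwise arbitrary.

\subsection{The trade-off curve}

Points $y>0$ give a value of at least $2M\tau$ in \eqref{kappa} and can be discarded. For $y\le0$, write $y=-x-z$, where $-x\in B$. The minimum in \eqref{kappa} becomes
\[
 \min_{-x\in B}\ \min_{z\ge0}\Big\{\frac{z^2}2+2M\Big(\tau-\frac{x^2}2-xz\Big)_+\Big\},
\]
since a negative $z$ is never better than $z=0$. It is attained at $x=\rho$ and $z=\min\{2M\rho,(\tau/\rho-\rho/2)_+\}$. With $\sigma=\rho^2/\tau_b=2b/b^*$, we obtain
\begin{equation}\label{explicit}
 \kappa_M(\tau_b)=\begin{cases}
 M\big(2-(1+2M)\sigma\big),&\sigma\le\dfrac{2}{1+4M},\\[2mm]
 \dfrac{(2-\sigma)^2}{8\sigma},&\dfrac{2}{1+4M}\le\sigma\le2,\\[2mm]
 0,&\sigma\ge2,
 \end{cases}
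\end{equation}
and $\kappa_\infty(\tau_b)=\kappa^+_\infty(\tau_b)=(2-\sigma)_+^2/(8\sigma)$ for every $b$.

For the reverse-time SDE and $b<b^*$, this determines the weight as well as the interval. The exponent increases with the cap up to $M^*=(2-\sigma)/(4\sigma)$ and is constant afterwards. For instance, if $\rho=\Delta$ and $b=1/16$, then $M^*=3/4$, and the leak falls from $\eta$ to $\eta^{25/16+o(1)}$.

\subsection{A budget on the generated distribution}

In general, a large score error need not be visible in the output, as the case of a point mass $\mu$ shows. On the line, for the ODE, atoms are the only obstruction to placing the budget on $q_0$ itself.

\begin{proposition}\label{prop:line}
In the setting of this section, let $\gamma=0$, $b\in(0,1)$, and suppose that $\mu$ has no atoms. If a schedule with cap $M$ satisfies $\TV(q_0,\mu)\le\eta^{b-o(1)}$, then it is negligible above $\tau/L$ for every $\tau>\tau_b$.
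\end{proposition}

The proof is in Appendix \ref{app:5}. Combining this with Proposition \ref{prop:lower}(ii) and Theorem \ref{thm:all}(i) gives a statement about the output alone.

\begin{corollary}
Under the hypotheses on $\gamma$, $b$ and $\mu$ in Proposition \ref{prop:line}, the supremum of the leak exponents over all bounded schedules with $\TV(q_0,\mu)\le\eta^{b-o(1)}$ is $1+(2-\sigma)_+^2/(8\sigma)$. It is approached by the intervals \eqref{interval} as $M\to\infty$.
\end{corollary}

\section{Conclusions}

For a conditional model with a small leak, the three regimes observed in \cite{interval} hold for arbitrary separated classes. Guidance above $t_+$ exceeds the fidelity budget unless it is negligible (Proposition \ref{prop:budget}). A constant weight on $(t_-,t_+]$ attains the best leak exponent for the reverse-time SDE (Theorem \ref{thm:sde}), and approaches it for the other samplers as the weight grows (Theorem \ref{thm:all}). No guidance is needed below $t_-$. The upper endpoint is the level at which the overlap of the classes matches the budget, and at a fixed $b$ the interval moves to lower noise as the model improves.

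The best exponent for a finite cap and $\gamma<1$ remains open. So does the case of errors that change the distribution within the class, for which the guidance field need not vanish at low noise.

\appendix

\section{Additional proofs}

\subsection{Section 2}\label{app:2}

\begin{proof}[Proof of Lemma \ref{lem:laplace}]
The bound $V^\lambda_t\ge D_K$ is immediate. By compactness, every ball of radius $\varepsilon$ centered in $K$ has mass at least some $c_\varepsilon>0$. Hence
\[
 V^\lambda_t\le\tfrac12(d_K+\varepsilon)^2+t\log(1/c_\varepsilon),
\]
which gives the convergence. Differentiating the definition gives
\[
 t\,\partial_tV^\lambda_t=V^\lambda_t-\tfrac12\E_y|y-X|^2 .
\]
The right-hand side is $t$ times the KL divergence of the posterior from $\lambda$, so it is nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
We have $J_t\mu_t\le\min(\mu_t,\nu_t)/\theta$, and $\max(d_A,d_B)\ge\Delta/2$ everywhere. Therefore
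\begin{equation}\label{upper}
 \frac{t^2}{R^2}\,i(t)\le\Omega(t)\le\frac2\theta\,\Prob\big(\sqrt t\,|\xi|\ge\Delta/2\big)=e^{-(\Delta^2/8+o(1))/t}.
\end{equation}
For the lower bound, note that $J_tv_t=\nabla\log(1-J_t)$, so that $i(t)\ge\int|\nabla J_t|^2\mu_t$. Choose $x_A\in A$ and $x_B\in B$ at distance $\Delta$, with midpoint $z$, and let $e=(x_A-x_B)/\Delta$. Fix a small $\varepsilon>0$.

On the ball of radius $\varepsilon/2$ around $z+\varepsilon e$, we have $d_A\le(\Delta-\varepsilon)/2$, and hence $d_B\ge(\Delta+\varepsilon)/2$. By Lemma \ref{lem:laplace}, $J_t\to0$ uniformly on this ball. In the same way, $J_t\to1$ on the ball of radius $\varepsilon/2$ around $z-\varepsilon e$. The Cauchy--Schwarz inequality along the segments parallel to $e$ that join the two balls gives $\int_{|y-z|\le2\varepsilon}|\nabla J_t|^2dy\ge c_\varepsilon$ for small $t$. On that set,
\[
 \mu_t\ge\exp\Big(-\frac{(\Delta/2+2\varepsilon)^2/2+o(1)}t\Big).
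\]
Letting $\varepsilon\to0$ gives $\liminf t\log i(t)\ge-\Delta^2/8$. Together with \eqref{upper}, this proves both limits.

The function $i$ is lower semicontinuous by Fatou's lemma. It is positive, because $i(t)=0$ would give $\mu_t=\nu_t$ and hence $\mu=\nu$. It is therefore bounded away from zero on compact sets.

Finally, $\int\hJ_t\mu_t\le\min\{\eta/(1-\eta),\Omega(t)\}$. By \eqref{errmu},
\[
 \cE(0)\le R^2\int_0^T\min\Big\{\frac\eta{1-\eta},\Omega(t)\Big\}\frac{dt}{t^2}.
\]
Splitting the integral at $t=\Delta^2/(8L)$ gives $\cE(0)\le\eta^{1-o(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:late}]
Fix a small $\varepsilon>0$ and let $\Gamma(t)=\Prob(\sqrt t\,|\xi|\ge\Delta/2-\varepsilon)$. On $\{\hJ_t<\frac12\}$ we have $\hp_t\le2\mu_t$, so
\[
 \hat\Prob\big(\hJ_t(Z_t)<\tfrac12,\ d_A(Z_t)>\Delta/2-\varepsilon\big)\le2\Gamma(t).
\]
Let $\chi$ be a smooth function equal to $1$ on $\{d_A\le\Delta/2-\varepsilon\}$ and to $0$ on $\{d_A\ge\Delta/2\}$. Its derivatives are supported in a compact set at distance at least $\Delta/2-\varepsilon$ from $A\cup B$. This set has $\hp_s$-mass at most $\Gamma(s)$, and $|\nabla\log\hp_s|\le C/s$ on it.

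If $d_A(Z_t)\le\Delta/2-\varepsilon$ and $Z_0\in B$, then $\chi(Z)$ changes by $1$. In It\^o's formula, either the drift term or the martingale term then has absolute value at least $\frac12$. By the inequalities of Markov and Chebyshev, this has probability at most $C_\varepsilon\int_0^t\Gamma(s)\,ds/s$. Both bounds equal $\exp\big(-[(\Delta/2-\varepsilon)^2/2-o(1)]/t\big)$, and neither depends on $\eta$. It remains to let $\varepsilon\to0$.
\end{proof}

\subsection{Section 4}\label{app:4}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
Suppose first that $\gamma>0$. By \eqref{gradh}, the guided and unguided drifts differ by at most $w(t)R/t$. By \eqref{negligible},
\[
 K:=\frac{R^2}{\gamma}\int_{t'}^T\frac{w^2}{t^2}\,dt\to0 .
\]
Girsanov's theorem bounds the $k$-th moment of the likelihood ratio on $[t',T]$ by $e^{k(k-1)K/2}$. H\"older's inequality then gives, for every $k>1$,
\[
 \hp_{t'}(U)\le q_{t'}(U)^{1-1/k}e^{(k-1)K/2}.
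\]
Since $\hp_{t'}(U)\ge\eta^C$ by Lemma \ref{lem:laplace}, and $k$ is arbitrary, the claim follows.

For $\gamma=0$, the continuity equation gives, along a guided trajectory,
\[
 \frac d{dt}\log\frac{q_t}{\hp_t}(Z_t)=-\frac w2\big(\operatorname{tr}\nabla^2\log h_t+\nabla\log\hp_t\cdot\nabla\log h_t\big)(Z_t).
\]
By \eqref{tweedie}, the right-hand side is at most $Cw(t)(1+|Z_t|)/t^2$ in absolute value. Also $|\frac d{dt}(Z_t/\sqrt t)|\le Ct^{-3/2}$. A trajectory with $Z_{t'}\in U$ therefore satisfies $|Z_t|\le C\sqrt L$ on $[t',T]$. Since $q_T=\hp_T$, we conclude that
\[
 \sup_U\Big|\log\frac{q_{t'}}{\hp_{t'}}\Big|\le CL^{5/2}\int_{t'}^Tw\,dt\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}(ii)]
Let $t'=\tau/L$, and let $x$ be a point of $B$ nearest to $y_1$. It is also nearest to every point of the segment $[x,y_1]$. Choose $a\in(0,1)$ and $\varepsilon\in(0,\Delta^2/8)$ such that $y_0=x+a(y_1-x)$ satisfies
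\[
 D_A(y_0)-D_B(y_0)\ge\tau+2\varepsilon .
\]
We will find a fixed ball $U$ centered at $y_0$ such that, for small $\eta$, the sampler leaks with probability at least $\frac12$ given $Z_{t'}\in U$. Lemmas \ref{lem:mass} and \ref{lem:laplace} then give
\[
 \Lambda(w)\ge\eta^{1+o(1)}\nu_{t'}(U)\ge\eta^{1+D_B(y_0)/\tau+o(1)},
\]
which suffices because $D_B(y_0)\le D_B(y_1)$.

\medskip\noindent\textbf{1) A region where guidance is inactive.}
By \eqref{errnu},
\[
 |s^w_t-\nabla\log\nu_t|\le(1+M)\frac Rt\,(1-\hJ_t)\le(1+M)\frac Rt\,\frac{\mu_t}{\eta\nu_t}.
\]
Hence, by Lemma \ref{lem:laplace}, for $y$ in a fixed bounded set, $t\le t'$ and small $\eta$,
\begin{equation}\label{inactive}
 D_A(y)-D_B(y)\ge tL+\varepsilon\quad\Longrightarrow\quad
 |s^w_t-\nabla\log\nu_t|(y)\le\frac Ct\,e^{-\varepsilon/2t}=o(1).
\end{equation}
Let $\vartheta(t)=(t/t')^{(1+\gamma)/2}$ and $y(t)=x+\vartheta(t)(y_0-x)$. This path solves $dy/dr=(1+\gamma)(x-y)/(2t)$. The function $D_A-\frac12|\cdot-x|^2$ is a minimum of affine functions, so it is concave. Moreover, $\vartheta(t)\ge t/t'$ because $\gamma\le1$. Therefore
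\[
 (D_A-D_B)(y(t))\ge\vartheta(t)(\tau+2\varepsilon)+(1-\vartheta(t))\frac{\Delta^2}2\ge tL+2\varepsilon .
\]
Choose $r_0\in(0,\Delta/16]$, independent of $\eta$, so that \eqref{inactive} applies within distance $r_0$ of $y(t)$. Choose also $\zeta\in(0,1)$ with $\zeta\tau\le\Delta^2/8$ and $\sqrt\zeta\,|y_1-x|\le\Delta/16$.

\medskip\noindent\textbf{2) The sampler follows the path down to $\zeta t'$.}
Let $y=y(t)+e$ with $|e|\le r_0$. Write $m=m^\nu_t(y)$ and $S=\E_y|X-x|^2$ for the posterior under $\nu$. Lemma \ref{lem:laplace} gives $\E_y|y-X|^2\le|y-x|^2+o(1)$, that is,
\[
 S\le2(m-x)\cdot(y-x)+o(1).
\]
Since $x$ is nearest to $y_1$, we have $2(x'-x)\cdot(y_1-x)\le|x'-x|^2$ for all $x'\in B$. Substituting $y-x=a\vartheta(y_1-x)+e$ gives $S\le aS+2|m-x||e|+o(1)$. As $|m-x|^2\le S$, it follows that
\[
 |m-x|\le\frac{2|e|}{1-a}+o(1).
\]
Together with \eqref{inactive}, this shows that the drift of $e_t=Z_t-y(t)$ has norm at most $(C|e_t|+o(1))/t$ while $|e_t|\le r_0$. The maximal Brownian increment on $[\zeta t',t']$ tends to zero in probability, and $\int_{\zeta t'}^{t'}dt/t=\log(1/\zeta)$. By Gr\"onwall's inequality, up to the first time that $|e_t|=r_0$,
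\[
 |e_t|\le\zeta^{-C}\big(|e_{t'}|+o_{\Prob}(1)\big),\qquad t\in[\zeta t',t'].
\]
Let $U$ have radius $\zeta^Cr_0/2$. Uniformly over starting points in $U$, with probability tending to one, $|e_t|<r_0$ on this whole interval. In that case $d_B(Z_{\zeta t'})\le\Delta/8$.

\medskip\noindent\textbf{3) The sampler then stays near $B$.}
If $t\le\zeta t'$ and $d_B(y)\le\Delta/4$, then $D_A-D_B\ge\Delta^2/4\ge tL+\varepsilon$, so \eqref{inactive} applies. Write $V_t=V^\nu_t$. By Lemma \ref{lem:laplace} and \eqref{tweedie},
\[
 \partial_tV_t\ge0,\qquad\nabla V_t=-t\nabla\log\nu_t=y-m^\nu_t,\qquad\operatorname{tr}\nabla^2V_t\le n .
\]
In this region, the drift of $V_t(Z_t)$ in the sampling direction is therefore
\[
 -\partial_tV_t+\frac{1+\gamma}2\,s^w_t\cdot\nabla V_t+\frac\gamma2\operatorname{tr}\nabla^2V_t\le\frac n2+o(1).
\]
The process $V_t(Z_t)$ is nonnegative, and at level $\zeta t'$ it is at most $\Delta^2/128+o(1)$. It is at least $\Delta^2/32$ whenever $d_B(Z_t)=\Delta/4$. By optional stopping, $d_B(Z_t)$ reaches $\Delta/4$ with probability at most $\frac14+o(1)$. On the complementary event, $Z_0\in B$.
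\end{proof}

\subsection{Section 5}\label{app:5}

\begin{proof}[Proof of Proposition \ref{prop:line}]
Let $F_t$ be the distribution function of $\hp_t$, and put $\omega_t=F_t(Z_t)$ and $k_t=(J_t-\hJ_t)v_t$. Since $A$ lies to the right of $B$, we have $v_t>0$ and $k_t\ge0$. The variable $\omega_T$ is uniform on $(0,1)$, and by \eqref{gradh},
\begin{equation}\label{quantile}
 \frac{d\omega_t}{dr}=\frac{w(t)}2\,\hp_t(Z_t)\,k_t(Z_t)\ge0 .
\end{equation}
After guidance ends, $\omega_t$ is equal to a constant $\omega_0$ with an absolutely continuous law. Hence $Z_0$ is almost surely the $\omega_0$-quantile of $\hp$.

Put $\epsilon=\TV(q_0,\mu)+\eta\le\eta^{b-o(1)}$. Since $\mu$ has no atoms, every $u\in(\eta,1)$ is a value of the distribution function of $\hp$. Thus $u-\Prob(\omega_0\le u)\le\TV(q_0,\hp)\le\epsilon$ for these $u$, and the same bound is trivial for $u\le\eta$. By the monotonicity in \eqref{quantile},
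\begin{equation}\label{kolmogorov}
 0\le u-\Prob(\omega_t\le u)\le\epsilon\qquad\text{for all }u\in(0,1),\ t\in[0,T].
\end{equation}
Equivalently, for $t>0$ the distribution functions of $q_t$ and $\hp_t$ differ by at most $\epsilon$. Computing the increase of $\E\log(\omega_t+\eta)$ in two ways gives
\begin{equation}\label{logquantile}
 \int_0^T\frac{w(t)}2\int\frac{\hp_t\,k_t}{F_t+\eta}\,q_t\,dy\,dt=\int_0^1\frac{u-\Prob(\omega_0\le u)}{u+\eta}\,du\le\epsilon\,(L+1).
\end{equation}

Fix $\tau>\tau_b$. Choose $a\in(0,\Delta/2)$ and $b'$ with $(\Delta/2+a)^2/(2\tau)<b'<b$, and let $I=[-\Delta/2-a,-\Delta/2+a]$. For small $\eta$, the following hold uniformly in $t\in[\tau/L,T]$.
\begin{enumerate}[(a)]
\item On $I$ we have $\hp_t\ge\eta^{b'}$, by Lemma \ref{lem:laplace}.
\item On $I$ we have $F_t+\eta\le C\hp_t$. Indeed, $I$ lies to the left of $A$, so the Gaussian Mills ratio gives $F_t\le\eta+\sqrt{\pi t/2}\,\hp_t$, and $\eta\le\hp_t$ by (a).
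\item We have $\int_Ik_t\ge c$. Indeed, $\int_IJ_tv_t$ is the increase of $\log(1-J_t)$ across $I$. It is independent of $\eta$, positive and continuous in $t$, and it tends to infinity as $t\to0$. On the other hand, $\int_I\hJ_tv_t\to0$ by (a).
\item We have $|k_t|+|\partial_yk_t|\le CL^2$, by \eqref{tweedie} and \eqref{gradh}.
\end{enumerate}
Integrating by parts and using \eqref{kolmogorov}, (a), (c) and (d), we find
\[
 \int_Ik_tq_t\ge\int_Ik_t\hp_t-CL^2\epsilon\ge c\,\eta^{b'} .
\]
With (b) and \eqref{logquantile}, this gives $\int_{\tau/L}^Tw\,dt\le\eta^{b-b'-o(1)}$. Since $w^2\le Mw$, the bound \eqref{negligible} follows.
\end{proof}

\end{document}
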